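# A SPEED LIMIT FOR DANTZIG'S RULE WHEN THE COLUMNS COME FROM A ROUND BODY

Claude

*Autonomous unpublished manuscript*

### Abstract

*A linear program with m equations and a convexity constraint is solved by entering the column of most negative reduced cost. Its columns come from a convex body that is smooth and positively curved at the optimum, such as a ball. Dantzig's estimate of the number of steps supposes that the incoming variable averages* $1/(m+1)$. *We ask how fast the method can go in the most favorable case.*

*When every point of the body is a column, then from every non-optimal start the long-run average of the incoming variable is at most a constant* $\kappa_m\sim\pi^2/m^2$. *The same constant bounds the exponential rate of decay of the reduced cost. For even m,*

$$e^{-\kappa_m}=\cos^2\frac{\pi}{m+2},$$

*and this rate is attained. For n random columns with density bounded below, m fixed,* $n\to\infty$, *and starting columns kept away from the optimum, at least* $(2/\pi^2-o(1))\,m\log n$ *steps are needed with high probability. This contradicts Dantzig's estimate for the ball in high dimension.*

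*If the* $\bar n$ *nonbasic columns are instead redrawn from the ball at every step,* $m\le\bar n\le e^m$, *and the starting matrix has bounded norm, then* $\Omega(m\sqrt{\log\bar n})$ *steps are needed with high probability as* $m\to\infty$.

## The Approach

Dantzig [3] treats the right hand side as a uniformly random point of each covering simplex. The incoming variable $\lambda_s$ then has mean $1/(m+1)$, and the error falls like $e^{-t/m}$. For columns drawn from a distribution with parameters $\theta_i$ and $f$ he obtains

$$\mathbb E\,\mathrm{ITER}\le m\,[\,2.8+\log(\theta_1\theta_2)+(2.8/f)\log\bar n\,],\qquad \bar n=n-m-1. \tag{1}$$

His worked example is the ball. He expects the randomization to overstate the number of steps, and leaves this open.

We ask whether *any* run on the ball is as fast as the model says the average run is. In high dimension none is, and the best run is too slow by a factor of order $m$.

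The reason is that the rule builds simplices of a special shape. Each incoming point is equidistant from all the points then in the basis. Because these distances must be realizable in Euclidean space, they cannot shrink quickly. The argument does not use the ratio test, so we never need to know which column leaves.

The familiar lower bounds for this rule [6], and for the related cutting plane method [7], concern specially constructed bad cases. Borgwardt's average case analysis [1] concerns a different rule. Closest to our work is that of Kanda and Koizumi [5], who repeatedly replace the *oldest* vertex of a simplex in $R^m$ by the circumcenter. They prove that the shape is periodic, and that the least possible contraction over a period is $\cos^{m+2}(\pi/(m+2))$. In the simplex method any vertex may leave, and periodicity is lost. We replace it by a potential that tolerates arbitrary departures and inexact pricing.

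The constants used throughout are

$$\nu=\Big\lceil\frac{m+2}{2}\Big\rceil,\qquad g=m+2-\nu,\qquad \gamma=\cos^{2\nu}\frac{\pi}{2\nu},\qquad \kappa_m=\frac1g\log\frac1\gamma .$$

For even $m$ and for $m=1$ we have $\kappa_m=2\log\sec(\pi/(m+2))$. For other $m$ the two sides agree up to a factor $1+O(m^{-2})$.

The inequalities $2\log\sec x\le x^2/(1-x^2/2)$ and $4\nu g\ge(m+2)^2-1$ give $\kappa_m\le\pi^2/((m+2)^2-6)$. Checking $m=1$ directly, we get

$$\kappa_m\le\frac{\pi^2}{(m+1)^2}. \tag{2}$$

In particular $\kappa_m<1/(m+1)$ for $m\ge9$.

We prove no upper bound for a typical run, which may be much slower than the best one. A fixed sample with $n$ proportional to $m$ also remains open. In that range our result is for redrawn columns only.

## Geometry of a Basis Ordered by Age

The problem is to minimize $z=\sum c_j\lambda_j$ subject to

$$\sum P_j\lambda_j=0,\qquad \sum\lambda_j=1,\qquad \lambda_j\ge0 .$$

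The columns $(P_j,c_j)$ lie in a convex body $C\subset R^{m+1}$ whose interior meets the $z$ axis. Let $x^*=(0,z^*)$ be the lowest point of $C$ on that axis. We call $C$ *round* if its boundary is twice continuously differentiable near $x^*$, with positive principal curvatures there. ITER counts the steps from a feasible starting basis.

At iteration $t$ the $m+1$ basic points lie on the solution plane $H_t(P)=\Pi_tP+z_t$. The *depth* of a point $(P,c)$ is $H_t(P)-c$, the negative of its reduced cost. Dantzig's rule enters a deepest column. Ties in the ratio test may be broken in any way.

Write $\Delta_t$ for the depth of the incoming column, $\lambda_s^t$ for the value it receives, and $D_t$ for the greatest depth of a point of $C$. Then

$$z_t-z_{t+1}=\lambda_s^t\Delta_t,\qquad D_t\ge z_t-z^*. \tag{3}$$

Label the starting columns $-m-1,\dots,-1$, and give the label $t$ to the column $x_t=(P_t,c_t)$ entering at iteration $t$. A column that re-enters gets a new label. Let $B_t$ be the set of basic labels and $E_t=B_t\cup\{t\}$. We use repeatedly the following observation:

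> If $i<s$ both belong to $E_t$ and $s\ge0$, then $i\in B_s$, so $x_i$ lies on the solution plane of iteration $s$.

Call positive numbers $a_1,\dots,a_r$ a *$\tau$-isosceles list* if some Euclidean space contains points $y_0,\dots,y_r$ with

$$(1-\tau)a_l\le|y_k-y_l|^2\le(1+\tau)a_l,\qquad 0\le k<l\le r. \tag{4}$$

Every sublist is again $\tau$-isosceles. Put $\beta_k=1/a_k$, and for real numbers $G_0,\dots,G_r$ put

$$Q(G)=\sum_{k=1}^r\beta_kG_k(G_{k-1}-G_k).$$

Assume $\tau\le1/9$, $G_0=0$ and $|G_k|\le1$. Set

$$A_{k-1}=\beta_kG_k\quad(1\le k\le r),\qquad A_{-1}=A_r=0,\qquad \alpha_k=A_k-A_{k-1}.$$

Since $\sum_{k=0}^r\alpha_k=0$,

$$\sum_{k<l}\alpha_k\alpha_l|y_k-y_l|^2=-\Big|\sum_k\alpha_ky_k\Big|^2\le0 .$$

Summation by parts gives

$$\sum_{k<l}\alpha_k\alpha_la_l=\sum_{l=1}^ra_lA_{l-1}(A_l-A_{l-1})=Q(G). \tag{5}$$

Hence $Q(G)\le\tau\sum_{k<l}|\alpha_k||\alpha_l|a_l$.

The triangle inequality for $y_0,y_l,y_{l+1}$ gives $(1-\tau)a_l\le4(1+\tau)a_{l+1}$, so $a_l\le5a_{l+1}$. Therefore $|\alpha_l|a_l\le6$. Also $\sum|\alpha_k|\le2r\max\beta_k$. Thus

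$$Q(G)\le12r^2\tau\max_k\beta_k\qquad\text{whenever } G_0=0,\ |G_k|\le1. \tag{6}$$

## Estimating the Depth After t Iterations

For any nonnegative numbers $\beta_k$ define the potential

$$\Psi(\beta_1,\dots,\beta_r)=\max\{Q(F):1=F_0\ge F_1\ge\dots\ge F_r\ge0\},$$

with value $0$ on the empty list.

Deleting entries cannot increase $\Psi$, because a sequence $F$ for the shorter list can be held constant across the deleted places. Moreover,

$$\tfrac14\max\beta_k\le\Psi\le\tfrac12\max\beta_k. \tag{7}$$

For the left side, let $F$ drop once, from $1$ to $1/2$. For the right side, use $F_k(F_{k-1}-F_k)\le(F_{k-1}^2-F_k^2)/2$.

We now show that the first $\nu-1$ entries of an isosceles list carry nearly all of its potential. Let $\nu\le r\le m+1$, let $F$ attain the maximum, and put

$$\omega=\cos\frac{\pi}{2\nu}\;e^{\mathrm i\pi/(2\nu)},\qquad Z_k=F_k\,\omega^{\min(k,\nu)}=U_k+\mathrm iV_k .$$

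Because $\operatorname{Re}\omega=|\omega|^2$,

$$\operatorname{Re}\big[\bar Z_k(Z_{k-1}-Z_k)\big]=|\omega|^{2\min(k,\nu)}F_k(F_{k-1}-F_k)\ge\gamma F_k(F_{k-1}-F_k).$$

Multiplying by $\beta_k$ and adding gives $Q(U)+Q(V)\ge\gamma\Psi$.

The sequence $U$ is nonincreasing, starts at $1$, and vanishes from index $\nu$ on. So $Q(U)\le\Psi(\beta_1,\dots,\beta_{\nu-1})$. The sequence $V$ starts at $0$, so (6) and (7) give $Q(V)\le48(m+1)^2\tau\Psi$. This proves the following statement, which is trivial for $r<\nu$.

**Lemma 1.** *Suppose* $\gamma_\tau=\gamma-48(m+1)^2\tau>0$. *Every $\tau$-isosceles list of length $r\le m+1$ satisfies*

$$\gamma_\tau\,\Psi(\beta_1,\dots,\beta_r)\le\Psi(\beta_1,\dots,\beta_{\min(r,\nu-1)}).$$

Now attach positive numbers $a_0,\dots,a_T$ to the iterations of a run. Suppose that for some $\delta>0$ the following holds.

> **(H)** Whenever $a_t<\delta$, the labels of $E_t$ other than the oldest are nonnegative, and their numbers, in order of label, form a $\tau$-isosceles list.

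Put $\beta(i)=1/a_i$ for $i\ge0$ and $\beta(i)=0$ for $i<0$. If $E_t=\{i_0<\dots<i_{m+1}\}$, let

$$\Psi_t=\Psi(\beta(i_1),\dots,\beta(i_{m+1})).$$

Since $E_0$ has at least two negative labels, (H) forces $a_0\ge\delta$. Hence $\Psi_0\le1/(2\delta)$.

Let $t<t'\le\min(t+g,T)$, and now write $E_{t'}=\{i_0<\dots<i_{m+1}\}$. At most $g$ of these labels exceed $t$, so the first $\nu$ belong to $E_t$. By the deletion property,

$$\Psi(\beta(i_1),\dots,\beta(i_{\nu-1}))\le\Psi_t .$$

Let $r\ge1$ be the last position with $\beta(i_r)>1/\delta$, or put $r=0$ if there is none. As in (7), the positions after $r$ contribute at most $1/(2\delta)$ to $\Psi_{t'}$.

If $r\ge1$, the labels $i_0,\dots,i_r$ belong to $E_{i_r}$, and $a_{i_r}<\delta$. By (H), Lemma 1 applies to $a_{i_1},\dots,a_{i_r}$. In either case

$$\Psi_{t'}\le\frac{\Psi_t}{\gamma_\tau}+\frac1{2\delta}.$$

Apply this $\lceil T/g\rceil$ times, sum the geometric series, and use $a_T\ge1/(4\Psi_T)$ from (7). We obtain

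**Lemma 2.** *If* (H) *holds and $\gamma_\tau>0$, then, whichever columns leave the basis,*

$$a_T\ge\tfrac12\,\delta\,\gamma_\tau(1-\gamma_\tau)\,\gamma_\tau^{\,T/g}.$$

A lower bound on depths gives an upper bound on incoming variables. Suppose $\Delta_t=D_t\ge d>0$ for all $t<T$. By (3),

$$\sum_{t<T}\lambda_s^t\le\int_0^{z_0-z^*}\frac{du}{\max(u,d)}\le1+\log^+\frac{z_0-z^*}{d}. \tag{8}$$

## The Case of the Ball

Let $C$ be the unit ball centered at the origin, with all its points as columns. Write the solution plane as $\langle v_t,x\rangle=h_t$, where $v_t$ is the downward unit normal. The incoming column is $x_t=v_t$.

Put $a_t=2(1-h_t)$. Every point of $C$ on or below the plane is within $\sqrt{a_t}$ of $v_t$, and $x^*$ is such a point.

Let $\rho$ be the distance from $x^*$ to the nearest starting column. It is positive if $z_0>z^*$. If $a_t<\rho^2/4$, no starting column remains in the basis. All points of $E_t$ are then unit vectors, and for $i<s$ in $E_t$,

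$$|x_i-x_s|^2=2-2\langle v_s,x_i\rangle=a_s .$$

So (H) holds with $\tau=0$ and $\delta=\rho^2/4$.

Concavity of $\log\cos$ gives $\gamma\ge1/4$. The inequality $\cos x\le e^{-x^2/2}$ gives $\gamma\le e^{-2/\nu}\le\nu/(\nu+2)$, so $1-\gamma\ge1/(m+1)$. Vertical distance is at least perpendicular distance, so $\Delta_t\ge a_t/2$. Lemma 2 and (8), with $z_0-z^*\le2$, now give

**Theorem 1.** *If the columns are all the points of the unit ball, every run of Dantzig's rule with $z_0>z^*$ satisfies, for all $T$,*

$$\Delta_T\ge\frac{\rho^2}{64(m+1)}\,e^{-\kappa_mT},\qquad \sum_{t<T}\lambda_s^t\le\kappa_mT+\log\frac{350(m+1)}{\rho^2}.$$

## The Case of a General Round Body

The method is unaffected by an invertible linear change of $P$, or by adding an affine function of $P$ to $c$. We may therefore assume that $x^*=0$ and that the lower boundary $c=\phi(P)$ satisfies

$$\phi(0)=0,\qquad\nabla\phi(0)=0,\qquad\nabla^2\phi(0)=2I .$$

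Then $c>0$ on $C$ except at $x^*$, and $D_t>0$ for every feasible basis.

Given $0<\mu\le1/2$, choose $R>0$ so small that for $|P|\le R$:

- the eigenvalues of $\nabla^2\phi(P)$ lie between $2(1-\mu)$ and $2(1+\mu)$;
- $C$ contains $(P,c)$ whenever $\phi(P)\le c\le2R^2$.

Consider a plane $H(P)=\Pi P+z$ with $z\ge0$ and greatest depth $D$. Its *cap* is the part of $C$ on or below it. Evaluating $H-\phi$ at $0$ and along the direction $\Pi$ gives

$$z\le D,\qquad u|\Pi|\le D+2u^2\quad(0<u\le R). \tag{9}$$

As $D\to0$, both $z$ and $\Pi$ tend to zero, so the cap shrinks uniformly to $x^*$. Fix a positive $\delta_0\le R^2/4$ such that the cap lies over $|P|<R/2$ whenever $D\le\delta_0$. For such a plane, Taylor's formula at the deepest point $P^\circ$ gives

$$(1-\mu)|P-P^\circ|^2\le D-H(P)+\phi(P)\le(1+\mu)|P-P^\circ|^2,\qquad|P|\le R. \tag{10}$$

Now take a run whose starting columns are at distance at least $\rho$ from $x^*$, and in which $\Delta_t\ge(1-\mu)D_t$ for $t<T$. The choice of $x_T$ does not affect $D_T$, so let $x_T$ be a deepest point of $C$. We verify (H) with $a_t=D_t$.

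Choose $0<\rho'<\min(\rho,R/8)$ with $4\rho'(4R+1)\le\delta_0$. Choose $\delta$ so that caps of depth less than $\delta$ lie within $\rho'$ of $x^*$.

Suppose $D_t<\delta$, and write $E_t=\{i_0<\dots<i_{m+1}\}$. All these columns lie within $\rho'$ of $x^*$, so none is a starting column. Fix $l\ge1$ and put $s=i_l$. The plane of iteration $s$ passes through $x_{i_0}$, so by (9) with $u=R$,

$$\tfrac12D_s\le\Delta_s=\Pi_s(P_s-P_{i_0})+c_{i_0}-c_s\le2\rho'\Big(\frac{D_s}{R}+2R\Big)+\rho' .$$

It follows that $D_s\le4\rho'(4R+1)\le\delta_0$, and (10) applies to that plane.

The columns need not lie on the boundary of $C$, so we give each one an extra coordinate. With orthonormal vectors $e_0,\dots,e_{m+1}$, put

$$y_k=\Big(P_{i_k},\ \sqrt{c_{i_k}-\phi(P_{i_k})}\;e_k\Big).$$

Let $y^\circ=(P^\circ,0)$, where $P^\circ$ belongs to the plane of iteration $s$. For $k<l$, the column $x_{i_k}$ has depth zero for this plane, while $x_s$ has depth at least $(1-\mu)D_s$. By (10),

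$$\frac{D_s}{1+\mu}\le|y_k-y^\circ|^2\le\frac{D_s}{1-\mu},\qquad|y_l-y^\circ|^2\le\frac{\mu D_s}{1-\mu}.$$

The triangle inequality gives (4) with $\tau=O(\sqrt\mu)$. Taking $\mu$ small in Lemma 2 yields

**Lemma 3.** *Let $C$ be round and let $\rho,\varepsilon>0$. There are $\mu,\eta>0$ with the following property. If the starting columns are at distance at least $\rho$ from $x^*$, and $\Delta_t\ge(1-\mu)D_t$ for all $t<T$, then*

$$D_T\ge\eta\,e^{-(\kappa_m+\varepsilon)T}.$$

If all points of $C$ are columns, then $\Delta_t=D_t$, and both Lemma 3 and (8) apply.

The objective obeys the same limit unless $x^*$ itself enters. To see this, suppose all $c_i>0$ and $z_t=o(e^{-(\kappa_m+\varepsilon)t})$ for some $\varepsilon>0$. If $|P_t|<R$, then $\Pi_t=\nabla\phi(P_t)$ and $\Pi_tP_t\le3|P_t|^2\le6c_t$, so $\Delta_t\le z_t+5c_t$. Otherwise $c_t\ge R^2/2$.

Lemma 3 therefore gives $c_i\ge\eta'e^{-(\kappa_m+\varepsilon)i}$ for all labels $i$ and some $\eta'>0$. But $z_t$ is an average of numbers $c_i$ with $i<t$, a contradiction. We have proved

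**Theorem 2.** *If the columns are all the points of a round body, every run of Dantzig's rule with $z_0>z^*$ satisfies*

$$\liminf_{t\to\infty}\Delta_t^{1/t}\ge e^{-\kappa_m},\qquad\limsup_{T\to\infty}\frac1T\sum_{t<T}\lambda_s^t\le\kappa_m .$$

*If $x^*$ never enters the basis, then also* $\limsup\,(z_t-z^*)^{1/t}\ge e^{-\kappa_m}$.

The last statement applies equally to Dantzig's error bound $w_t$, since $w_t\ge z_t-z^*$.

## A Run That Attains the Limit

Take $C=\{(P,c):|P|^2\le c\le M\}$ with $M$ large. Suppose the basic points lie on the paraboloid, and their projections have circumcenter $o$ and circumradius $R$. The depth of $(P,|P|^2)$ is then $R^2-|P-o|^2$. So the rule enters the point over the circumcenter, provided $|o|^2\le M$, and its depth is $R^2$.

We construct the extremal sequence of [5] in a form which shows that the ratio test follows it.

Put $\vartheta=\pi/(m+2)$ and $q=\cos^2\vartheta$. We seek points $y_0,\dots,y_{m+1}$ with $|y_k-y_l|^2=q^l$ for $k<l$. By Schoenberg's criterion [8], they exist if the negative of the form (5) is positive semidefinite on $\sum\alpha_k=0$. Its kernel then consists of their affine dependencies.

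With $u_k=q^{k/2}A_{k-1}$, the negative of (5) is

$$\sum_{k=1}^{m+1}u_k^2-\frac1{\cos\vartheta}\sum_{k=1}^{m}u_ku_{k+1}.$$

The adjacency matrix of a path on $m+1$ vertices has the simple largest eigenvalue $2\cos\vartheta$, with eigenvector $(\sin k\vartheta)$. The points therefore exist in $R^m$, and their only affine dependency is

$$\sum_{k=0}^mA_ky_k=\sum_{k=0}^mA_ky_{k+1},\qquad A_k=\frac{\sin(k+1)\vartheta}{\cos^{k+1}\vartheta}>0. \tag{11}$$

Thus $y_0,\dots,y_m$ and $y_1,\dots,y_{m+1}$ are nondegenerate simplices. A similarity $S$ of ratio $\cos\vartheta$ carries the first to the second, vertex by vertex.

By (11), $S$ fixes the point $\sum A_ky_k/\sum A_k$. Take this point as origin and put $y_t=S^ty_0$. Each simplex $y_t,\dots,y_{t+m}$ contains the origin in its interior and has circumcenter $y_{t+m+1}$. Their lifts are therefore the successive bases of a nondegenerate run.

The incoming variable is always $A_m/\sum A_k$. Since $A_k=\operatorname{Im}(1+\mathrm i\tan\vartheta)^{k+1}$, a geometric sum gives $\sum A_k=(1+\sec^{m+2}\vartheta)\cot\vartheta$. Hence

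**Theorem 3.** *For every $m$ there is a nondegenerate run of Dantzig's rule, with all points of a round body as columns, in which*

$$\frac{\Delta_t}{\Delta_0}=\frac{z_t-z^*}{z_0-z^*}=\cos^{2t}\vartheta,\qquad\lambda_s^t=\frac{\sin^2\vartheta}{1+\cos^{m+2}\vartheta},\qquad\vartheta=\frac\pi{m+2}.$$

So the decay exponent $\kappa_m$ in Theorem 2 is exact for even $m$ and for $m=1$. For other $m$ it is exact up to a factor $1+O(m^{-2})$. The bound on the mean of $\lambda_s$ is within a factor $2+o(1)$ of the best possible.

## Number of Iterations for a Random Sample

Let the columns be $n$ independent points of a round body, drawn from a density bounded below by a positive constant. We keep the normalization used for Lemma 3 and take $\mu$ from that lemma.

Consider a plane with $z\ge0$ and greatest depth $D$. If $D\le\delta_0$, then by (10) its cap has thickness at least $D/2$ over a ball of radius $\sqrt{D/3}$.

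If $D>\delta_0$, its cap contains a cap of depth $\delta_0$. Indeed, because $c\ge0$ on $C$, the caps of the planes $uH$, $0<u\le1$, are nested, and their depths vary continuously from $0$ to $D$.

In both cases the cap has volume at least a constant times $\min(D,\delta_0)^{1+m/2}$. Shrinking it by the factor $\mu$ toward a deepest point shows that the same holds, with a smaller constant, for the set of points of depth at least $(1-\mu)D$.

The $\varepsilon$-net theorem [4] states that, with probability tending to one, the sample meets every half-space of probability at least $K_m(\log n)/n$, where $K_m$ depends only on the dimension. On this event, for a suitable constant $K$ and large $n$, every feasible basis with

$$D_t\ge d_n=K\Big(\frac{\log n}{n}\Big)^{2/(m+2)}$$

has $\Delta_t\ge(1-\mu)D_t>0$.

The method therefore cannot stop before the first $T$ with $D_T<d_n$. For this $T$, Lemma 3 gives $\eta e^{-(\kappa_m+\varepsilon)T}<d_n$. Taking logarithms gives

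**Theorem 4.** *Fix $m$, a round body $C$, a density on $C$ bounded below by a positive constant, and $\rho,\varepsilon>0$. With probability tending to one as $n\to\infty$, every feasible starting basis whose columns are at distance at least $\rho$ from $x^*$ gives*

$$\mathrm{ITER}\ge(1-\varepsilon)\,\frac{2}{(m+2)\kappa_m}\,\log n .$$

By (2), the coefficient $2/((m+2)\kappa_m)$ is at least $2m/\pi^2$.

Take in particular the uniform distribution on the unit ball, and any Phase I that looks only at the $P_j$. The program is feasible with probability tending to one. Given all the $P_j$, each starting cost is uniform on its vertical chord. So, for $\rho\le1$, some starting column lies within $\rho$ of $x^*$ with probability at most $(m+1)\rho/2$. Letting $\rho$ and $\varepsilon$ tend to zero,

$$\liminf_{n\to\infty}\frac{\mathbb E\,\mathrm{ITER}}{\log n}\ge\frac{2m}{\pi^2}. \tag{12}$$

Dantzig suggests $f=m/2$ for the ball, and for this value gives $5.5$ as the coefficient of $\log\bar n$. The right side of (12) exceeds $5.5$ for $m\ge28$.

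Since that value of $f$ is only conjectured in [3], we verify another. Put his reference level $d^*$ at the center of the ball and take $\theta_0=1$, so that $\theta_1\theta_2=2$. His condition then says that a cap at distance $h\in[0,1]$ from the center has probability at most $(1-h)^f$.

Such a cap lies in a half-ball of radius $\sqrt{1-h^2}$, so its probability is at most $\frac12(1-h^2)^{(m+1)/2}$. For $f=\sqrt{m+1}\ge8$ and $h<1$,

$$\frac{(1-h^2)^{(m+1)/2}}{(1-h)^f}\le\exp\Big[fh-\Big(\frac{m+1}2-f\Big)h^2\Big]\le e^{2/3}<2 .$$

The ball thus belongs to his class with $f=\sqrt{m+1}$. For $m\ge200$ we have $2.8/f<2/\pi^2$, and (12) shows that (1) fails for all large $n$.

## Number of Iterations When the Columns Are Redrawn

The probability of termination in [3] is computed as though the $\bar n$ nonbasic columns were a new independent sample at each iteration. We now adopt this model. At each iteration we draw $\bar n$ uniform points of the unit ball, stop if none is below the solution plane, and otherwise enter the deepest.

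Assume $m\le\bar n\le e^m$. Assume also that the starting basis is fixed before these draws, and that the matrix of its points has spectral norm at most $K$. For a suitable $K$, this holds with high probability for every basis chosen from $O(m)$ uniform points [9, Theorem 4.6.1].

Implied constants below depend only on $K$, and $m\to\infty$. Put

$$L=\sqrt{\log\bar n},\qquad\ell=L/\sqrt m,\qquad T=\lfloor mL\rfloor,\qquad p=\lfloor m/3\rfloor .$$

Write the solution plane as $\langle v_t,x\rangle=h_t$ and the deepest point as $x_t=u_tv_t+\zeta_t$, with $\zeta_t\perp v_t$. The method stops when $u_t\le h_t$. After it stops, freeze the basis and continue drawing, so that these variables are defined for all $t\le T$.

Given the past and $u_t$, the vector $\zeta_t$ is uniform in a centered $m$-dimensional ball of radius at most one. For a uniform point $\zeta$ of any such ball of dimension at least $m$, comparison with Gaussian moments gives

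$$\mathbb E\,e^{\langle\zeta,y\rangle}\le e^{|y|^2/(2m)}. \tag{13}$$

We need four events, each of probability $1-o(1)$.

**(a)** *For all $t\le T$, $\ \ell/4\le u_t\le3\ell$.*

At most $\bar n^3$ points are drawn, so the upper bound follows from (13). For the lower bound, take the cylinder of radius $\sqrt{1-\ell^2/4}$ between the levels $\ell/4$ and $\ell/2$ along $v_t$. It has probability at least $(\ell/8)(1-\ell^2/4)^{m/2}\ge\bar n^{-3/4}/8$. A draw of $\bar n$ points misses it with probability at most $\exp(-\bar n^{1/4}/8)$.

**(b)** *Every set $J$ of labels satisfies $|\sum_{i\in J}x_i|=O(\sqrt{|J|}+\ell|J|)$.*

The starting columns contribute at most $K\sqrt{|J|}$. By (13) and a $\frac12$-net of the sphere, the sum of $k$ specified drawn points has norm above $2u$ with probability at most $5^{m+1}e^{-mu^2/(2k)}$. Choose $u$ to make this $\bar n^{-4k}$, and sum over all sets of drawn points.

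For the other two events, fix $t\le T$ and labels $I=\{i_1<\dots<i_p\}$ less than $t$. Let $J\subset[t,t+p)$ be empty or have $q\ge\ell^{-2}$ elements. Give the weight $\alpha_i=1/p$ to labels in $I$ and $\alpha_i=-1/q$ to labels in $J$, and put $S_i=\sum_{k<i}\alpha_kx_k$.

On (b), $|S_i|\le K_1\ell$ for a constant $K_1$. Let $\hat S_i=S_i$ when this inequality holds and $\hat S_i=0$ otherwise. Define

$$M_I=\sum_{i\in I,\ i\ge0}\alpha_i\langle\zeta_i,\hat S_i\rangle,\qquad M_{I,J}=\sum_{i\in J}\alpha_i\langle\zeta_i,\hat S_i\rangle,\qquad W=\sum_{k=1}^p\frac{2(k-1)}{p^2}(t-i_k).$$

**(c)** *For all $t\le T$ and all $I$, $\ M_I\le\ell m^{-3/2}\,(O(m)+W)$.*

Successive conditioning in (13) gives $\mathbb E\exp(m^{3/2}M_I/\ell)\le e^{O(m)}$. With $i_{p+1}=t$,

$$W=\sum_{k=1}^p(i_{k+1}-i_k)\frac{k(k-1)}{p^2}.$$

Summing over the gaps $i_{k+1}-i_k\ge1$ gives

$$\sum_Ie^{-W}\le(T+m+1)\prod_{k=2}^p\frac{p^2}{k(k-1)}\le e^{O(m)}.$$

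Markov's inequality and a union bound prove (c).

**(d)** *For all $t\le T-p$, all $I\subset B_t$ and all nonempty $J$ as above, $\ M_{I,J}\le O(\ell/\sqrt q)$.*

Condition on the history before iteration $t$. There are at most $2^{m+1+p}$ pairs $I,J$, and each has $\mathbb E\exp(m\sqrt q\,M_{I,J}/\ell)\le e^{O(m)}$. Markov's inequality and a union bound again suffice.

The rest of the argument is deterministic on these four events. Put $b_i=u_ih_i$ for $i\ge0$ and $b_i=0$ for $i<0$. By (a), every column that enters has $b_i\le9\ell^2$.

Let $\sigma=2\ell m^{-3/2}=2L/m^2$, and give each $i\in B_t$ the *score* $b_i^++\sigma(t-i)$. Let $\chi_t$ be the $p$-th largest score and $\Phi_t$ the sum of the $p$ largest. Then $\Phi_0=O(L)$.

Suppose an iteration $t'\in[t,t+p]$ with $t'\le T$ is reached. At least $m+2-2p\ge p$ labels of $B_t$ with score at most $\chi_t$ are still in $B_{t'}$. Let $I$ consist of $p$ of them, with centroid $\bar x_I$, and let $J\subset B_{t'}$ be as above.

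The older members of $I\cup J$ lie on the solution plane of each younger one. So, for $i\ge0$ in $I\cup J$,

$$\langle x_i,S_i\rangle=b_i\sum_{k<i}\alpha_k+\langle\zeta_i,S_i\rangle .$$

Expand $|\bar x_I|^2$ one term at a time, and use $b_{i_k}\le\chi_t-\sigma(t-i_k)$ together with (c). The two terms $\sigma W$ cancel, leaving

$$|\bar x_I|^2\le\frac{K^2+1}{p}+\sum_{k=1}^p\frac{2(k-1)}{p^2}b_{i_k}+2M_I\le\chi_t+O(L/m). \tag{14}$$

Continuing the expansion through $J=\{j_1<\dots<j_q\}$ gives

$$0\le|\bar x_I-\bar x_J|^2\le|\bar x_I|^2+\frac1q-\sum_{k=1}^q\frac{2(q-k+1)}{q^2}b_{j_k}+2M_{I,J}.$$

The coefficients in the last sum total at least one. Among the labels in $B_{t'}\setminus B_t$, choose for $J$ the $q$ with largest $b_j$. By (14) and (d), the $q$-th largest value of $b_j^+$ among these labels is at most

$$\chi_t+O(\ell/\sqrt q).$$

This also holds for $q<\ell^{-2}$, since then $9\ell^2\le9\ell/\sqrt q$. Summing over $q$,

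$$\sum_{j\in B_{t'}\setminus B_t}(b_j^+-\chi_t)^+=O(\ell\sqrt m)=O(L).$$

For any threshold $\chi$, the sum of the $p$ largest scores is at most $p\chi$ plus the total excess of the scores over $\chi$. Equality holds when $\chi$ is the $p$-th largest score. Taking $t'=t+p$ and $\chi=\chi_t+\sigma p$ gives

$$\Phi_{t+p}\le\Phi_t+\sigma p^2+O(L)=\Phi_t+O(L).$$

Hence $\chi_{rp}\le\Phi_{rp}/p=O((r+1)L/m)$.

Finally, suppose the method stops at $t'\le T$, with $rp\le t'<(r+1)p$. The centroid $\bar x_I$ lies on the last solution plane, so

$$\ell/4\le u_{t'}\le h_{t'}\le|\bar x_I| .$$

By (14), $L^2/(16m)=O((r+1)L/m)$, so $r+1$ is at least a constant times $L$. Since $L\to\infty$, we conclude

**Theorem 5.** *For every $K$ there is $\eta>0$ such that the following holds in the redrawn model on the unit ball. If $m\le\bar n\le e^m$ and the starting matrix has norm at most $K$, then with probability tending to one as $m\to\infty$,*

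$$\mathrm{ITER}\ge\eta\,m\sqrt{\log\bar n}.$$

For $n=4m$, estimate (1) is $O(m)$ with either $f=m/2$ or $f=\sqrt{m+1}$. In the redrawn model the true number of steps is superlinear.

## Table

**THE SPEED LIMIT COMPARED WITH THE RANDOMIZATION MODEL**

| $m$ | Mean of $\lambda_s$ assumed in [3] | Upper bound $\kappa_m$ on its long-run mean (Theorem 2) | Coefficient of $\log n$ (Theorem 4) |
|---:|---:|---:|---:|
| 2 | 0.333 | 0.693 | 0.72 |
| 10 | 0.0909 | 0.0693 | 2.40 |
| 20 | 0.0476 | 0.0205 | 4.44 |
| 50 | 0.0196 | 0.00365 | 10.5 |
| 100 | 0.00990 | 0.000949 | 20.7 |
| 1000 | 0.000999 | 0.00000983 | 203 |
| 5000 | 0.000200 | 0.000000394 | 1014 |

## Acknowledgments

The column geometry and the relations (3) are Dantzig's. Exactly isosceles configurations, the constant $\cos(\pi/(m+2))$ for oldest-first replacement, and the sequence behind Theorem 3 appear in Kanda and Koizumi [5]. The splitting into $U$ and $V$ in Lemma 1 is modeled on the IMS localization formula for Schrödinger operators [2]. As we recall it, Wolfe [10] already observed that the convergence ratio of cutting plane methods deteriorates with dimension. Nothing above depends on that paper.
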